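# On the Policy Evaluation Step of Integral Generalized Policy Iteration: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— This note gives a short proof of the main theorem of Lee, Chun, Park, and Choi on integral generalized policy iteration for continuous-time linear systems. The theorem expresses $k$ policy evaluation backups of length $T$ by three matrix formulas in $\gamma=kT$. It also asserts convergence to the exact value function as $\gamma\to\infty$ when the policy is stabilizing. We obtain all three formulas by differentiating, once, the fact that two backups commute. One formula is equivalent to the backups for every policy. The other two are equivalent to them when the closed-loop Lyapunov operator is invertible, a condition which is implicit in the original statement and cannot be removed.**

## I. Introduction

Generalized policy iteration (GPI) alternates an approximate evaluation of the current policy with a greedy improvement [1]. Vrabie and Lewis [2] gave a continuous-time version, *integral GPI* (I-GPI), in which evaluation consists of $k$ applications of a dynamic programming (DP) operator with time horizon $T$. For linear quadratic regulation (LQR), exact evaluation leads to integral policy iteration [3], which reproduces Kleinman's Newton method [4].

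Lee, Chun, Park, and Choi [5] described the evaluation step for finite $k$. Their main theorem [5, Theorem 1] gives a residual formula, an integral formula, and a Newton-type formula, all depending on $k$ and $T$ only through the *update horizon* $\gamma=kT$. Their proof starts from two lemmas and unrolls a separate $k$-step recursion for each formula. It then identifies the limit for a stabilizing policy through [3] and [4].

The closest later work is the journal paper [6]. As we recall it, the rule that horizons add under composition of DP operators appears there, and we claim no credit for that rule. (The text of [6] was not available to us for a line-by-line comparison.) The formulas can also be extracted from the solution theory of differential Lyapunov equations, collected in [7]. The identity (7) below is the linear case of the one behind Kailath's Chandrasekhar-type equations [8]. We derive it by the standard argument that a semigroup commutes with its generator [9]. The contribution of this note is the observation that this one argument suffices for the whole theorem.

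First, we prove (7) from the definition of the DP operator. Second, we read the three formulas off (7), and the convergence for stabilizing policies off the definition. Finally, a scalar example shows the role of each hypothesis. The proofs use only elementary properties of the matrix exponential, and no result of [1]–[9].

*Notations:* $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices, and $M'$ is the transpose of $M$. Every quadratic form is represented by its unique symmetric matrix. A square matrix $M$ is *Hurwitz* if its eigenvalues have negative real parts, in which case $e^{Mt}$ decays exponentially as $t\to\infty$.

## II. Background on LQR

### A. Value Function & Residual

Consider the system

$$\dot x_t=Ax_t+Bu_t,\qquad x_t\in\mathbb{R}^n,\quad u_t\in\mathbb{R}^m, \tag{1}$$

with running cost $x'Sx+u'Ru$, where $S$ is symmetric positive semidefinite and $R$ is symmetric positive definite. For a policy $u=-Kx$, put $A_K:=A-BK$ and $Q_K:=S+K'RK$. Then $x_{t+\tau}=e^{A_K\tau}x_t$, and the running cost is $x'Q_Kx$. If $A_K$ is Hurwitz, the exact value function, that is, the infinite-horizon cost, is therefore

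$$V_u(x)=x'P_Kx,\qquad P_K:=\int_0^\infty e^{A_K'\tau}Q_Ke^{A_K\tau}\,d\tau. \tag{2}$$

Define the Lyapunov operator and the residual on $\mathbb{S}^n$ by

$$\mathcal{L}_K(P):=A_K'P+PA_K,\qquad Ric_K(P):=\mathcal{L}_K(P)+Q_K. \tag{3}$$

Since $Ric_K$ is affine, its Fréchet derivative at any $P$, written $Ric'_{K,P}$ in [5], is $\mathcal{L}_K$.

### B. DP Operator & Commuting Backups

The DP operator, or *backup*, with time horizon $T>0$ is

$$(\mathscr{T}_KV)(x_t):=\int_t^{t+T}x_\tau'Q_Kx_\tau\,d\tau+V(x_{t+T}), \tag{4}$$

where the trajectory follows (1) with $u=-Kx$. For $h\in\mathbb{R}$ and $P\in\mathbb{S}^n$, let

$$\Psi_h(P):=\int_0^h e^{A_K'\tau}Q_Ke^{A_K\tau}\,d\tau+e^{A_K'h}Pe^{A_Kh}\in\mathbb{S}^n. \tag{5}$$

Substituting $x_{t+\tau}=e^{A_K\tau}x_t$ into (4) shows that $\mathscr{T}_K$ sends the form $x'Px$ to the form $x'\Psi_T(P)x$.

*Lemma 1:* For every gain $K$, every $P\in\mathbb{S}^n$, and all $h,s\in\mathbb{R}$,

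$$\Psi_{h+s}(P)=\Psi_h(\Psi_s(P))=\Psi_s(\Psi_h(P)), \tag{6}$$

$$\frac{d}{dh}\Psi_h(P)=e^{A_K'h}Ric_K(P)e^{A_Kh}=Ric_K(\Psi_h(P)). \tag{7}$$

*Proof:* By (5) and a shift of the integration variable,

$$\Psi_h(\Psi_s(P))=\Big(\int_0^h+\int_h^{h+s}\Big)e^{A_K'\tau}Q_Ke^{A_K\tau}\,d\tau+e^{A_K'(h+s)}Pe^{A_K(h+s)}=\Psi_{h+s}(P).$$

Exchanging $h$ and $s$ completes (6). Also by (5), the derivative of $\Psi_s(X)$ at $s=0$ is $Q_K+A_K'X+XA_K=Ric_K(X)$ for every $X$. Hence the three members of (7) are, in order, the derivatives at $s=0$ of the three members of (6). ■

## III. Integral Generalized Policy Iteration

### A. Equivalent Formulas & Convergence of Policy Evaluation

Let $u_i=-K_ix$ be the policy at the $i$-th iteration, and put $A_i:=A_{K_i}$. Write $V_{i|j}(x)=x'P_{i|j}x$, with $P_{i|j}\in\mathbb{S}^n$, for the value estimate after $j$ backups. A further $k$ backups are described by the mapping

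$$V_{i|j+k}(x)=(\mathscr{T}_{K_i})^kV_{i|j}(x)\quad\text{for all }x\in\mathbb{R}^n. \tag{8}$$

The following is [5, Theorem 1], with its implicit invertibility condition written out. Formulas (9)–(11) are (20)–(22) there.

*Theorem 1:* Let $K_i$ be any gain, let $k\ge1$ and $j\ge0$ be integers, let $T>0$, and put $\gamma:=kT$. For $P_{i|j},P_{i|j+k}\in\mathbb{S}^n$, consider

$$Ric_{K_i}(P_{i|j+k})=e^{A_i'\gamma}Ric_{K_i}(P_{i|j})e^{A_i\gamma}, \tag{9}$$

$$P_{i|j+k}=P_{i|j}+\int_0^{\gamma}e^{A_i'\tau}Ric_{K_i}(P_{i|j})e^{A_i\tau}\,d\tau, \tag{10}$$

$$P_{i|j+k}=P_{i|j}-\mathcal{L}_{K_i}^{-1}\Big[Ric_{K_i}(P_{i|j})-e^{A_i'\gamma}Ric_{K_i}(P_{i|j})e^{A_i\gamma}\Big]. \tag{11}$$

1. (**any policy**) The mapping (8) is equivalent to (10) and implies (9).
2. (**full equivalence**) If the inverse in (11) exists, then (8) is equivalent to each of (9), (10), and (11).
3. (**convergence**) If $A_i$ is Hurwitz, then from any fixed initial estimate, the function $V_{i|j+k}(x)$ given by (8) tends to $V_{u_i}(x)$ for every $x$ as $\gamma\to\infty$.

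*Proof:* Write $K=K_i$, $P=P_{i|j}$, and $P^+=P_{i|j+k}$. By (6), $(\Psi_T)^k=\Psi_\gamma$, so (8) says exactly that

$$P^+=\Psi_\gamma(P). \tag{12}$$

We compare each formula with (12).

- Integrating the first equality of (7) over $[0,\gamma]$, with $\Psi_0(P)=P$, shows that the right side of (10) is $\Psi_\gamma(P)$.
- By the second equality of (7), formula (9) reads $Ric_K(P^+)=Ric_K(\Psi_\gamma(P))$, that is, $\mathcal{L}_K(P^+-\Psi_\gamma(P))=0$. This follows from (12), and implies (12) if $\mathcal{L}_K$ is invertible.
- By the same equality, the bracket in (11) is $\mathcal{L}_K(P-\Psi_\gamma(P))$. So the right side of (11), when defined, is $\Psi_\gamma(P)$.

This proves parts 1 and 2. If $A_K$ is Hurwitz, then as $h\to\infty$ the integral in (5) tends to $P_K$ and the last term tends to zero. Thus $\Psi_\gamma(P)\to P_K$, which is part 3. ■

*Remark 1:* Part 3 allows $k$ and $T$ to vary in any way with $kT\to\infty$. The fixed initial estimate may be either $P_{i|j}$ or $P_{i|0}$. In the latter case $P_{i|j+k}=\Psi_{jT+\gamma}(P_{i|0})$, and the same limit applies.

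*Remark 2:* The condition in part 2 costs no generality, since [5] already uses the inverse to state its third formula. It is also necessary. If $\mathcal{L}_K(N)=0$ for some nonzero $N\in\mathbb{S}^n$, then (11) is undefined, and $P^+=\Psi_\gamma(P)+N$ satisfies (9) but not (8).

Every stabilizing policy meets the condition. Indeed, $\mathcal{L}_K(N)=0$ makes $e^{A_K't}Ne^{A_Kt}$ constant in $t$, and for Hurwitz $A_K$, letting $t\to\infty$ gives $N=0$.

*Remark 3:* In comparison with [5], the three $k$-step recursions are replaced by $(\Psi_T)^k=\Psi_\gamma$. The integral identity [5, Lemma 1], the differentiation along trajectories [5, Lemma 2], and the appeal to Newton's method are not needed.

A derivation from [7] would use the solution theorem for the differential Lyapunov equation, the exponential of the operator $\mathcal{L}_K$, and variation of constants [7, Theorem 2.2, Lemmas 2.1 and 4.1]. These are avoided as well. One could also center the recursion at a solution of $Ric_K(X)=0$, but this does not cover part 1, because such a solution need not exist (see Section IV).

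### B. Consequence for the Full Iteration

I-GPI starts from $P_0\in\mathbb{S}^n$ and repeats the steps $K_i=R^{-1}B'P_i$ and $V_{i+1}=(\mathscr{T}_{K_i})^kV_i$, where $V_i(x)=x'P_ix$. The convergence analysis of this iteration in [5, Section III-C] starts from two identities for the Riccati operator

$$Ric(P):=A'P+PA-PBR^{-1}B'P+S.$$

Both follow from part 1, so neither requires stability or invertibility.

*Corollary 1:* The I-GPI iterates and their increments $M_i:=P_{i+1}-P_i$ satisfy

$$M_i=\int_0^\gamma e^{A_i'\tau}Ric(P_i)e^{A_i\tau}\,d\tau,$$

$$Ric(P_{i+1})=e^{A_i'\gamma}Ric(P_i)e^{A_i\gamma}-M_iBR^{-1}B'M_i.$$

*Proof:* Completing the square in $K$ gives

$$Ric_K(P)=Ric(P)+(K-R^{-1}B'P)'R(K-R^{-1}B'P).$$

Hence $Ric_{K_i}(P_i)=Ric(P_i)$ and $Ric_{K_i}(P_{i+1})=Ric(P_{i+1})+M_iBR^{-1}B'M_i$. Substitute these into (10) and (9), with $j=0$, $P_{i|0}=P_i$, and $P_{i|k}=P_{i+1}$. ■

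## IV. Illustrative Example

Take $n=m=1$, $A=a$, and $B=S=R=1$. These data satisfy the stabilizability and detectability assumptions of [5] for every real $a$. Start from $P_0=0$, so that $K_0=0$ and $Ric_{K_0}(p)=2ap+1$. With $p=P_{0|k}$, formulas (9)–(11) become

$$2ap+1=e^{2a\gamma},\qquad p=\int_0^\gamma e^{2a\tau}\,d\tau,\qquad p=\frac{e^{2a\gamma}-1}{2a}.$$

For $a<0$, the formulas agree and $p\to-1/(2a)=P_{K_0}$ as $\gamma\to\infty$. For $a>0$, they still agree but $p\to\infty$, so the Hurwitz hypothesis cannot be dropped from part 3.

For $a=0$, both the backups and (10) give $p=\gamma$. However, (9) reduces to $1=1$, formula (11) is undefined, and $Ric_{K_0}(p)=0$ has no solution. The singular case of Remark 2 thus occurs at the first iteration for a single integrator.

## V. Concluding Remarks

Backups of different lengths commute, and the derivative of this fact is (7). That identity yields the integral formula for every policy, and the equivalence of all three formulas whenever the Lyapunov operator is invertible. Convergence for a stabilizing policy is immediate from (5). The local stability and convergence criteria for the outer iteration [5, Theorem 2] are a separate result and are not treated here.
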